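# On Strong Solutions and Robust Fixed-Time Stabilization of the Wave Equation under Twisting-Type Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how far the theory of strong solutions and fixed-time convergence for first-order sliding modes extends to the one-dimensional wave equation with pointwise feedback. It does not extend to the twisting law: for all positive gains and every Lipschitz disturbance, some arbitrarily small analytic initial states have no strong solution on any time interval. For the laws $k_1|v_t|^\gamma\operatorname{sgn}v_t+k_2|v|^\alpha\operatorname{sgn}v$, every state in the domain of the wave operator has a strong solution if and only if $\alpha>1/2$. We then construct a static pointwise modification of twisting that has global strong solutions for regular states and disturbances. Under the usual gain conditions it brings every finite-energy solution to rest in a fixed time, which can be made arbitrarily short, despite pointwise bounded disturbances. Uniqueness of solutions is not claimed.

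**Keywords:** Second-Order Sliding Modes, Wave Equation, Strong Solutions, Loss of Regularity, Fixed-Time Stability.

## 1 Introduction

A sliding-mode design for an evolution equation has to pass two tests. The closed loop must have solutions regular enough for the stability analysis, and these solutions must reach the origin despite the disturbance. Labbadi, Roman and Chitour [12] settle both points for first-order sliding modes. For a maximal monotone $A$ with $0\in A0$, a unit feedback and a superlinear term give a strong solution for each state in $\mathcal D(A)$ and each $W^{1,1}$ disturbance. If the gain exceeds the disturbance bound, the settling time is bounded independently of the state. They end by asking about the twisting loop
$$v_{tt}-v_{xx}+k_1\operatorname{sgn}(v_t)+k_2\operatorname{sgn}(v)\ni d,\tag{1}$$
for which neither regularization nor viability methods have produced strong solutions. We show that no method can do so in general, and we show how to change the feedback.

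Three lines of earlier work bear on the question. The first is feedback design. For the double integrator, twisting converges in finite time when $|d|\le\bar d$, $k_1>\bar d$ and $k_2>k_1+\bar d$ [13]. Pisano, Orlov and Usai [16] studied the asymptotic stability of the wave equation under a version of twisting normalized by $L^2$ norms. Finite- and fixed-time designs covering the wave equation appear in [17, 18]. They use an implicitly defined norm of the whole state, so they are nonlocal, and [12] discusses their well-posedness.

The second line concerns strings with discontinuous forces. For $k_1=0$ and $d=0$, (1) is the signum-Gordon equation, which has explicit piecewise quadratic solutions [1]. Closest to our negative result is the work of Coclite, Florio, Ligabò and Maddalena [7] on a discontinuous adhesive force. They construct Lipschitz solutions, give a solution in $C^1\setminus C^2$, and observe numerically that singularities travel along characteristics. That explicit solution has bounded second derivatives, so it is still strong. For dry friction alone, Haraux [10] showed that a string with unbounded initial slope or velocity never stops.

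The third line concerns rough nonlinearities $|v|^{\alpha-1}v$ with $\alpha>1$. Nonexistence in high Sobolev spaces is proved for the heat and Schrödinger equations in [6, 15]. For the wave equation, Pineau and Taylor [15, §1.2.3] predict the threshold $s<\alpha+3/2$ in $H^s$. Our threshold agrees with this formula at $s=2$, in a range where the nonlinearity is not Lipschitz.

Our contributions are the following.

1. We prove that (1) has no strong solution for explicit analytic states, and that the failure persists on an open set of states. The obstruction appears when a zero of $v$ moves, even for one instant, at the speed of the waves.
2. We find an integral obstruction for more general laws, which is sharp for power laws. It follows that no monotone law $F(v)+G(v_t)$, with $F$ and $G$ locally Lipschitz off the origin, both admits strong solutions for all states in $\mathcal D(A)$ and rejects bounded disturbances.
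3. We give a law that does both, with a fixed settling time and the classical twisting gain conditions. To our knowledge, it is the first static pointwise feedback shown to have these properties for the wave equation.

Section 2 fixes the notation. Section 3 states the results and Section 4 proves them. Section 5 gives examples and Section 6 concludes.

## 2 Notations and Preliminaries

The sign acts pointwise, with $\operatorname{sgn}0=[-1,1]$. We write $\lceil y\rfloor^\alpha=|y|^\alpha\operatorname{sgn}y$, and $\operatorname{sat}$ is the projection of $\mathbb R$ onto $[-1,1]$. On an interval $(0,\ell)$, $\|\cdot\|$ is the $L^2$ norm and
$$\mathtt H=H_0^1\times L^2,\qquad \mathcal D(A)=(H^2\cap H_0^1)\times H_0^1,\qquad \mathtt Y=\mathcal D(A)\cap(W^{2,\infty}\times W^{1,\infty}).$$
We study the state $X=(v,v_t)$ of
$$v_{tt}-v_{xx}+K(v,v_t)\ni d,\qquad v(t,0)=v(t,\ell)=0,\qquad X(0)=X_0=(v_0,v_1).\tag{2}$$
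We often write $w$ for $v_t$. Positive constants $c,C$ may change from line to line.

**Definition 1.** A *feedback law* is a locally bounded set-valued map $K$ on $\mathbb R^2$ with closed graph, whose values are nonempty compact intervals. We also require that for each $R$ there is $C_R$ such that $|u|\le C_R$ whenever $u\in K(v,w)$, $|v|\le R$ and $uw\le0$.

The law is *separated* if $K(v,w)=F(v)+G(w)$, where $F,G$ are nondecreasing, locally Lipschitz on $\mathbb R\setminus\{0\}$, and satisfy $0\in F(0)=[F(0-),F(0+)]$ and $0\in G(0)=[G(0-),G(0+)]$.

**Definition 2.** A *weak solution* of (2) on $[0,T]$ is a function $v\in C([0,T];H_0^1)\cap C^1([0,T];L^2)$ with initial state $X_0$ such that $v_{tt}-v_{xx}=d-u$ in distributions, where $u\in L^1((0,T)\times(0,\ell))$ and $u\in K(v,v_t)$ a.e. It is *strong* if $X(t)\in\mathcal D(A)$ for all $t$ and $X$ is Lipschitz with values in $\mathtt H$. A *global* solution is a solution on every $[0,T]$.

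Our negative results show that $X(t)\notin\mathcal D(A)$ on a time interval. They do not rely on the Lipschitz requirement.

We recall the following case of the theory of Lipschitz perturbations of maximal monotone operators.

**Theorem 1** ([4, Theorem 3.17]). *If $K$ is a globally Lipschitz function, $X_0\in\mathcal D(A)$ and $d\in W^{1,1}(0,T;L^2)$, then (2) has a strong solution on $[0,T]$.*

Given a weak solution, put $h=d-u$ and extend $v,d,u$ to odd $2\ell$-periodic functions of $x$. The Riemann invariants $p=v_t+v_x$ and $q=v_t-v_x$ satisfy, for every $t$ and a.e. $x$,
$$\begin{aligned}p(t,x)&=p_0(x+t)+\int_0^th(s,x+t-s)\,ds,\\ q(t,x)&=q_0(x-t)+\int_0^th(s,x-t+s)\,ds.\end{aligned}\tag{3}$$
We use these formulas to fix representatives of $p$ and $q$. Since $q(t,x)=-p(t,-x)$, the two have the same $L^\infty(\mathbb R)$ norm, denoted by $M(t)\in[0,\infty]$.

The next lemma uses convex functions of $p$ and $q$, as in [9].

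**Lemma 1.** *Let $v$ be a weak solution with $|d|\le\bar d$, and let $\mathcal E=\frac12(v_t^2+v_x^2)$.*

*(a) The function $hv_t$ is integrable, and for $s<t$,*
$$\int_0^\ell\mathcal E(t)=\int_0^\ell\mathcal E(s)+\int_s^t\!\!\int_0^\ell hv_t .$$
*If $t-s\le\ell$, $b\in\mathbb R$ and $Q=\{(r,x):s<r<t,\ b-2\ell+r-s<x<b+s-r\}$, then*
$$\frac12\int_s^tq^2(r,b+s-r)\,dr\le\int_{b-2\ell}^b\mathcal E(s)\,dx+\iint_Qhv_t .$$

*(b) If $|v|\le R$ up to time $t$, then $M(t)\le M(0)+(C_R+\bar d)t$.*

*Proof.* Let $R$ bound $|v|$. Write $h=h_0-g$ with $g=u\mathbf 1_{\{uv_t>0\}}$, so that $|h_0|\le C_R+\bar d$. If $\theta$ is odd and nondecreasing, then $\theta(p)+\theta(q)$ is zero or has the sign of $p+q=2v_t$. Hence
$$g\,(\theta(p)+\theta(q))\ge0.\tag{4}$$

For (a), let $\theta_n$ be truncation at $\pm n$ and $j_n(y)=\int_0^y\theta_n$. Differentiate $j_n(p)$ and $j_n(q)$ along their characteristics, add, and integrate over one period or over $Q$. The source term is $h(\theta_n(p)+\theta_n(q))$. Its $h_0$ part converges by dominated convergence, and $g(\theta_n(p)+\theta_n(q))$ increases to $2gv_t$. In the limit we obtain the first identity, including the integrability of $gv_t$. On $Q$ we obtain the stated inequality after dropping the nonnegative contributions of the top and the left side.

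For (b), assume $M(0)<\infty$ and put $\mu(s)=M(0)+(C_R+\bar d)s$. Along characteristics, $(|p|-\mu)_+'\le-g\theta(p)$ with $\theta(y)=\operatorname{sgn}(y)\mathbf 1_{\{|y|>\mu(s)\}}$, and likewise for $q$. By (4), the integral of $(|p|-\mu)_++(|q|-\mu)_+$ over a period is nonincreasing. It vanishes initially. ∎

## 3 Main results

In this section $\ell=1$.

### 3.1 Twisting fails to have strong solutions

**Main Theorem 1.** *Let $K(v,w)=k_1\operatorname{sgn}w+k_2\operatorname{sgn}v$ with $k_1\ge0$ and $k_2>0$. Let $T>0$, and let $d$ be Lipschitz on $[0,T]\times[0,1]$ with $|d|\le\bar d$.*

*(i) Suppose that $X_0\in\mathtt Y$ and that, at some $x_0\in(0,1)$,*
$$v_0(x_0)=0,\qquad |v_1(x_0)|=|v_0'(x_0)|\ne0 .\tag{5}$$
*Then every weak solution on $[0,T]$ satisfies $X(t)\notin\mathcal D(A)$ for all small $t>0$.*

*(ii) There is a set $\mathcal O\subset\mathtt Y$, depending only on $k_1,k_2,\bar d,T$, which is dense in $\mathtt H$ and open in $\mathtt Y$ for the $C^1\times C^0$ norm, and has the following property. Every weak solution on $[0,T]$ starting in $\mathcal O$ lies outside $\mathcal D(A)$ during a nonempty open time interval.*

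*In both cases there is no strong solution on $[0,T]$.*

### 3.2 The threshold for strong solutions

What matters is the behavior of $K$ across the axis $v=0$ at a nonzero velocity.

**Assumption 1.** There are $m>0$, $\delta\in(0,m/2]$, $\Lambda\ge1$ and a bounded nondecreasing $\Phi:\mathbb R\to\mathbb R$ with the following property. On $\mathcal B=\{0<|v|\le\delta,\ |w-m|\le\delta\}$, the law $K$ is single-valued and
$$|K(v,w)-K(v,\tilde w)|\le\Lambda|w-\tilde w|,$$
$$\Phi(\tilde v)-\Phi(v)\le K(\tilde v,w)-K(v,w)\le\Lambda\big(\Phi(\tilde v)-\Phi(v)\big)\qquad(v<\tilde v).$$
We put $\omega(s)=\Phi(s)-\Phi(-s)$.

A separated law satisfies this assumption for every $m>0$, with $\Phi=F$ for $0<|v|\le\delta$.

**Main Theorem 2.**

*(i) Let the feedback law $K$ satisfy Assumption 1 with*
$$\int_0^\delta\frac{\omega(s)^2}{s^2}\,ds=\infty,\tag{6}$$
*and let $d=0$. Then there is $X_0\in\mathtt Y$ such that every weak solution satisfies $X(t)\notin\mathcal D(A)$ for all small $t>0$.*

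*(ii) Let $K=F(v)+G(w)$ be separated, with $F\in H^1_{\rm loc}(\mathbb R)$. Then (2) has a global strong solution for every $X_0\in\mathcal D(A)$ and $d\in W^{1,1}_{\rm loc}([0,\infty);L^2)$.*

*In particular, for $K=k_1\lceil w\rfloor^\gamma+k_2\lceil v\rfloor^\alpha$ with $k_1,\gamma,\alpha\ge0$ and $k_2>0$, the conclusion of (ii) holds if and only if $\alpha>1/2$.*

**Corollary 1.** *Every separated law has at least one of the following two defects.*

- *For $d=0$, some $X_0\in\mathtt Y$ has no strong solution on any time interval.*
- *For every $\bar d>0$, some stationary disturbance with $|d|\le\bar d$ admits a nonzero equilibrium.*

*Proof.* If $F$ jumps at $0$, then (6) holds. Otherwise $F$ is continuous and $F(0)=0$. In that case $v=\varepsilon\sin\pi x$ is an equilibrium for $d=\pi^2v+F(v)$, which tends to zero uniformly with $\varepsilon$. ∎

### 3.3 A fixed-time law with strong solutions

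Corollary 1 suggests coupling position and velocity. Define
$$\Sigma(v,w)=\operatorname{sat}\Big(\operatorname{sgn}v+\frac{w}{|v|^{2/3}}\Big)\quad(v\ne0),\qquad \Sigma(0,w)=\operatorname{sgn}w .$$
This relation equals $\operatorname{sgn}v$ where $vw>0$, but it is continuous away from the origin. Quotients of this kind are familiar from Levant's quasi-continuous controllers [14]. For $\lambda\ge1$, set
$$K_\lambda(v,w)=k_1\operatorname{sgn}w+k_2\,\Sigma(\lambda^2v,\lambda w)+\lambda^2|w|w+\lambda^6v^3 .\tag{7}$$

**Main Theorem 3.** *Let $K=K_\lambda$, with $k_1,k_2>0$ and $\lambda\ge1$.*

*(i) If $X_0\in\mathcal D(A)$ and $d\in W^{1,1}_{\rm loc}([0,\infty);L^2)$, then (2) has a global strong solution. If $X_0\in\mathtt H$ and $d\in L^1_{\rm loc}([0,\infty);L^2)$, then it has a global weak solution.*

*(ii) Suppose that $|d|\le\bar d$ a.e., $k_1>\bar d$ and $k_2>k_1+\bar d$. Then every weak solution satisfies*
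$$X(t)=0\qquad\text{for all }t\ge T_{\max}=C\,\frac{1+\log\lambda}{\lambda},$$
*where $C$ depends only on $k_1,k_2,\bar d$.*

**Remark 1.** A solution at rest requires $d\in K(0,0)$ a.e. For a pointwise law, the pointwise bound on $d$ therefore cannot be replaced by the Hilbert norm bound of [12]. An unbounded law is also necessary. If $K$ and $d$ are bounded and $p_0$ is not, then $p(t)$ is unbounded for all $t$ by (3). This is the argument of [10].

## 4 Proof of the main results

### 4.1 Local analysis near a zero of the displacement

In this subsection $K$ satisfies Assumption 1, and $d$ is Lipschitz with $|d|\le\bar d$. For $[a,b]\subset(0,1)$, let
$$\Delta=\Delta(a,b)=\{(t,x):t\ge0,\ a+t\le x\le b-t\}.$$
In the coordinates $\xi=x+t$, $\eta=x-t$, this is the triangle $a\le\eta\le\xi\le b$, and
$$v_\xi=p/2,\qquad v_\eta=-q/2,\qquad q_\xi=h/2,\qquad p_\eta=-h/2 .$$

A Lipschitz function $v$ on $\Delta$ is called *tame* if, almost everywhere,
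$$|v|\le\delta,\qquad|p-2m|\le\delta,\qquad|q|\le\delta .$$
Then $v_t,v_x\in[m/2,3m/2]$ and $v_\xi\ge m/2$. In particular $v\ne0$ a.e., and $(v,v_t)\in\mathcal B$ a.e. A *tame solution* is a tame function that satisfies (3) on $\Delta$ with $h=d-K(v,v_t)$ a.e. We take $h$ bounded and Borel.

If $y'\ge m/2$ on an interval and $|y-\tilde y|\le\varepsilon$ there, a change of variables gives
$$\int|\Phi(y)-\Phi(\tilde y)|\le\frac2m\int_{\mathbb R}\big(\Phi(z+\varepsilon)-\Phi(z-\varepsilon)\big)dz\le C\varepsilon .\tag{8}$$
Applying this on the lines $\eta=\text{const}$, we obtain for two tame functions
$$\|K(v,v_t)-K(\tilde v,\tilde v_t)\|_{L^1(\Delta)}\le C(b-a)\|v-\tilde v\|_{L^\infty(\Delta)}+\Lambda\|v_t-\tilde v_t\|_{L^1(\Delta)} .\tag{9}$$

**Lemma 2.** *For each $N$ there is $r_0>0$ with the following property. Suppose that $\|v_0\|_\infty\le N$, $M(0)\le N$ and $b-a\le\min(r_0,2T)$. Suppose also that $v_0$ has a zero in $[a,b]$ and that $|p_0-2m|,|q_0|\le\delta/2$ on $[a,b]$. Then every weak solution on $[0,T]$ is tame on $\Delta(a,b)$. The number $r_0$ depends on $d$ only through $\bar d$, and it is independent of $N$ if $K$ is bounded.*

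*Proof.* As long as $|v|\le N+1$ and $t\le1$, Lemma 1(b) bounds $M(t)$, hence $|v_t|$. Thus $v$, $v_t$ and $h$ are bounded on a time interval, with bounds and length independent of the solution. If $K$ is bounded, $h$ is bounded from the outset. By (3), $p$ and $q$ change by at most $Cr_0$ along characteristics in $\Delta$. It follows that $|v|\le Cr_0$ on $\Delta$. Take $r_0$ small. ∎

**Lemma 3.** *Let $v$ be a tame solution on $\Delta(a,b)$.*

*(a) If $q$ is Lipschitz on the base $t=0$ or on the right side $\xi=b$, then $q$ has a Lipschitz representative on $\Delta$.*

*(b) Suppose that $p_0,q_0$ are Lipschitz. Let $\xi_*\in(a,b)$ and $0<t<(\xi_*-a)/2$. For small $\varepsilon>0$, put*
$$J(\varepsilon)=\int_0^t\Big[\Phi\big(v(s,\xi_*-s+\varepsilon)\big)-\Phi\big(v(s,\xi_*-s-\varepsilon)\big)\Big]ds .$$
*If $p(t,\cdot)$ is $H^1$ near $\xi_*-t$, then $J(\varepsilon)^2/\varepsilon^2$ is integrable near $0$.*

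*(c) If $b-a$ is small enough, depending only on the constants in Assumption 1 and on $\Phi$, then $v$ is the only tame solution with its Cauchy data.*

*Proof.* (a) Take $\eta<\eta'$ outside a null set, so that the equation holds a.e. on both corresponding lines. Put $z(\xi)=q(\xi,\eta')-q(\xi,\eta)$ for $\xi\in[\eta',b]$. The functions $v,p,d$ are Lipschitz in $\eta$, so Assumption 1 gives
$$|z'|\le C|z|+C(\eta'-\eta)+C\big|\Phi(v(\xi,\eta'))-\Phi(v(\xi,\eta))\big| .$$
By (8), the integral of the last term is at most $C(\eta'-\eta)$. By hypothesis and the bound on $q_\xi$, we have $|z|\le C(\eta'-\eta)$ at one end of the interval. Gronwall's lemma, started at that end, gives the same bound throughout. Since $q_\xi$ is bounded, (a) follows.

(b) Use the superscripts $\pm$ for values at $(s,\xi_*-s\pm\varepsilon)$, and put $z(s)=p^--p^+$. For a.e. small $\varepsilon$,
$$z'=\big[K(v^+,w^+)-K(v^-,w^+)\big]+\big[K(v^-,w^+)-K(v^-,w^-)\big]+O(\varepsilon).$$
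Since $v^+>v^-$, the first bracket is at least $\Phi(v^+)-\Phi(v^-)\ge0$. The second equals $\beta(s)(w^--w^+)$ with $|\beta|\le\Lambda$. By (a), $w^--w^+=z/2+O(\varepsilon)$. Therefore
$$z'-\tfrac12\beta z\ge\Phi(v^+)-\Phi(v^-)-C\varepsilon,\qquad z(0)\ge-C\varepsilon .$$
An integrating factor yields $z(t)\ge cJ(\varepsilon)-C\varepsilon$. With $x=\xi_*-t$, this reads
$$0\le J(\varepsilon)\le C\,|p(t,x-\varepsilon)-p(t,x+\varepsilon)|+C\varepsilon .$$
Hardy's inequality $\int_0^r f^2/\varepsilon^2\le4\int_0^r f'^2$, valid for $f\in H^1$ with $f(0)=0$, gives the claim.

(c) For two solutions with the same Cauchy data, d'Alembert's formula and (3) give
$$\|v-\tilde v\|_{L^\infty(\Delta)}\le C\|h-\tilde h\|_{L^1(\Delta)},\qquad\|v_t-\tilde v_t\|_{L^1(\Delta)}\le C(b-a)\|h-\tilde h\|_{L^1(\Delta)} .\tag{10}$$
By (9), $\|h-\tilde h\|_{L^1}\le C(b-a)\|h-\tilde h\|_{L^1}$. Hence $h=\tilde h$ when $b-a$ is small. ∎

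**Lemma 4.** *Suppose that $\omega(0+)>0$. Let $v$ be a weak solution with $X_0\in\mathtt Y$ that is tame on $\Delta(a,b)$. Suppose that $v$ and the Lipschitz representative of $q$ vanish at a point $(t_*,x_*)\in\Delta$ not on the two slanted sides. Then $X(t)\notin\mathcal D(A)$ on the nonempty interval $t_*<t<(x_*+t_*-a)/2$.*

*Proof.* Let $\xi_*=x_*+t_*$. The derivative of $s\mapsto v(s,\xi_*-s)$ is $q$, which is Lipschitz. Hence $|v(s,\xi_*-s)|\le C(s-t_*)^2$. Since $v_x\ge m/2$, we get
$$v(s,\xi_*-s-\varepsilon)<0<v(s,\xi_*-s+\varepsilon)\qquad\text{for }t_*\le s\le t_*+c\sqrt\varepsilon .$$
The integrand of $J$ is nonnegative, so $J(\varepsilon)\ge c\,\omega(0+)\sqrt\varepsilon$ for fixed $t>t_*$ and small $\varepsilon$. By Lemma 3(b), $p(t,\cdot)\notin H^1$. ∎

*Proof of Main Theorem 1.* (i) By the symmetries $v\mapsto-v$ and $x\mapsto1-x$, we may assume that $v_1(x_0)=v_0'(x_0)=m>0$. Assumption 1 holds with $\delta=m/2$ and $\Phi=k_2\operatorname{sgn}$. We have $p_0(x_0)=2m$ and $q_0(x_0)=0$, so Lemma 2 applies on a small interval around $x_0$. Apply Lemma 4 at $(0,x_0)$.

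(ii) Take $m=1$ and $\delta=1/2$. Every weak solution has $|h|\le C_0:=k_1+k_2+\bar d$. Let $\mathcal O$ consist of the $X_0\in\mathtt Y$ for which there are $x_0$ and $r>0$, with $7r\le\min(r_0,T)$ and $[a,b]=[x_0-6r,x_0+r]\subset(0,1)$, such that
$$v_0(x_0)=0,\qquad |p_0-2|<\tfrac14\ \text{ and }\ |q_0|<\tfrac14\ \text{ on }[a,b],$$
$$q_0(x_0)>0,\qquad q_0<-C_0r\ \text{ on }[x_0-4r,x_0-r].$$
The zero $x_0$ is simple and the inequalities on $p_0,q_0$ are strict. Hence $\mathcal O$ is open in $\mathtt Y$ for the $C^1\times C^0$ norm.

A weak solution starting in $\mathcal O$ is tame on $\Delta(a,b)$, so $v_t,v_x\in[1/2,3/2]$ there. For $0<t\le r$ this gives $v(t,x_0-3t)\le0<v(t,x_0)$. The unique zero $\zeta(t)$ of $v(t,\cdot)$ in $\Delta$ thus lies in $[x_0-3t,x_0)$. It is continuous in $t$, with $\zeta(0)=x_0$. Now $q(0,\zeta(0))>0$, whereas (3) gives
$$q(r,\zeta(r))\le q_0(\zeta(r)-r)+C_0r<0 .$$
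So $q$ vanishes somewhere on this curve, and Lemma 4 applies.

For density, choose $\varphi,\psi\in C_c^\infty(-7,2)$ with $\varphi(y)=y$ and $\psi(y)=1+(1+2y)/50$ on $[-6,1]$. To any pair of functions in $C_c^\infty(0,1)$, add
$$\big(r\varphi(x/r-8),\ \psi(x/r-8)\big).$$
For small $r$ the supports are disjoint and the sum belongs to $\mathcal O$, with $x_0=8r$. The added term has norm $O(\sqrt r)$ in $\mathtt H$. ∎

*Proof of Main Theorem 2(i).* We construct a state whose zero follows a characteristic exactly. Let $x_0=1/2$ and $\Omega=\Delta(x_0-r,x_0)$. The set
$$S=\{h\in L^1(\Omega):|h|\le\sup\nolimits_{\mathcal B}|K|\}$$
is a complete metric space. For $h\in S$, define in the coordinates $(\xi,\eta)$
$$p=2m+\frac12\int_\eta^\xi h(\xi,\eta')\,d\eta',\qquad v=-\frac12\int_\xi^{x_0}p(\xi',\eta)\,d\xi' .$$
Then $q=-2v_\eta=-\frac12\int_\xi^{x_0}h(\xi',\eta)\,d\xi'$. Thus (3) holds, $p=2m$ on the base, and $v=q=0$ on the right side.

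For small $r$ all these functions $v$ are tame, and the formulas give (10) for any two of them. By (9), the map $h\mapsto-K(v,v_t)$ is a contraction of $S$ for small $r$. Its fixed point yields a tame solution $\hat v$.

By Lemma 3(a), the invariant $q$ of $\hat v$ is Lipschitz. The Cauchy data of $\hat v$ satisfy $v_0'=m-q_0/2$ and $v_1=m+q_0/2$, so they extend to some $X_0\in\mathtt Y$. Moreover $v_0(x_0)=q_0(x_0)=0$.

Let $v$ be any weak solution from $X_0$. By Lemma 2, it is tame on $\Delta(x_0-r',x_0+r')$ for small $r'\le r$. By Lemma 3(c), it equals $\hat v$ on $\Delta(x_0-r',x_0)$. Hence $v(s,x_0-s)=0$ for $s\le r'/2$. Since $v_x\ge m/2$, taking $\xi_*=x_0$ and $0<t<r'/2$ gives
$$J(\varepsilon)\ge t\,\omega(m\varepsilon/2).$$
By (6) and Lemma 3(b), $X(t)\notin\mathcal D(A)$. ∎

### 4.2 Existence of solutions

We differentiate the equation in time, as Kato did for Schrödinger equations [11]. The gain of half a derivative over the Hölder exponent is a known feature of composition operators [3, 15]. Here it comes from one integration by parts.

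**Lemma 5.** *Let $\ell>0$, $\kappa\ge0$ and $K=F(v)+G(w)+\kappa\Sigma(v,w)$, where $F(v)+G(w)$ is separated and $F\in H^1_{\rm loc}$. If $X_0\in\mathcal D(A)$ and $d\in W^{1,1}_{\rm loc}([0,\infty);L^2)$, then (2) has a global strong solution.*

*Proof. Step 1: regularization.* For $0<\varepsilon<1$, let $F_\varepsilon$ be the continuous function that equals $F$ on $\varepsilon\le|v|\le1/\varepsilon$, is constant on each outer half-line, vanishes at $0$, and is linear on $[-\varepsilon,0]$ and $[0,\varepsilon]$. Define $G_\varepsilon$ in the same way. Put
$$n=(v^2+\varepsilon^2)^{1/2},\qquad y=\frac vn+\frac w{n^{2/3}},\qquad\Sigma_\varepsilon(v,w)=\operatorname{sat}y .$$
Where $|y|\le1$ we have $|w|\le2n^{2/3}$, and consequently
$$\partial_wy=n^{-2/3},\qquad|\partial_vy|=\Big|\varepsilon^2n^{-3}-\tfrac23wv\,n^{-8/3}\Big|\le\frac3n .$$
So $K_\varepsilon=F_\varepsilon+G_\varepsilon+\kappa\Sigma_\varepsilon$ is globally Lipschitz. Moreover, along any trajectory with $w=v_t$,
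$$w_t\,\partial_t\Sigma_\varepsilon(v,w)\ge\mathbf 1_{\{|y|<1\}}\big(n^{-2/3}w_t^2-6n^{-1/3}|w_t|\big)\ge-9 .\tag{11}$$
This uniform bound is the reason for the exponent $2/3$.

*Step 2: estimates.* Let $v$ be the strong solution for $K_\varepsilon$ given by Theorem 1. We work on $[0,T]$, with constants independent of $\varepsilon$. The derivative of $\int_0^\ell\big(\mathcal E+\int_0^vF_\varepsilon\big)$ is at most $(\|d\|+\kappa\sqrt\ell)\|w\|$. Hence $\|w\|\le C$ and $|v|\le R$ for a fixed $R$.

The source $h=d-K_\varepsilon(v,w)$ belongs to $W^{1,1}(0,T;L^2)$. By the linear theory, $w$ is a finite-energy solution of $w_{tt}-w_{xx}=h_t$. Its energy $E_1=\frac12(\|w_t\|^2+\|w_x\|^2)$ is bounded at $t=0$, because $w_t(0)=v_0''+d(0)-K_\varepsilon(v_0,v_1)$. Using (11) and $w_t\,\partial_tG_\varepsilon(w)\ge0$, we find
$$E_1(t)\le C+C\int_0^t(1+\|d_t\|)(1+E_1)\,ds+\int_0^t\|\partial_tF_\varepsilon(v)\|^2ds .$$

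Put $\Gamma_\varepsilon(v)=\int_0^v(F_\varepsilon')^2$. Linear interpolation does not increase the integral of the squared derivative, so $|\Gamma_\varepsilon(v)|\le\int_{-R-1}^{R+1}F'^2$. Therefore
$$\begin{aligned}\int_0^t\|\partial_tF_\varepsilon(v)\|^2ds&=\int_0^t\!\!\int_0^\ell w\,\partial_t\Gamma_\varepsilon(v)\\&=\Big[\int_0^\ell w\,\Gamma_\varepsilon(v)\Big]_0^t-\int_0^t\!\!\int_0^\ell w_t\,\Gamma_\varepsilon(v)\le C+C\int_0^tE_1^{1/2}ds .\end{aligned}$$
Gronwall's lemma gives $E_1\le C$. It follows that $w$ and $K_\varepsilon(v,w)$ are uniformly bounded, and the equation bounds $\|v_{xx}\|$.

*Step 3: passage to the limit.* The approximate states are bounded in $\mathcal D(A)$ and uniformly Lipschitz in $\mathtt H$. Along a diagonal subsequence, $v_\varepsilon$ and $w_\varepsilon$ converge locally uniformly, and $u_\varepsilon=K_\varepsilon(v_\varepsilon,w_\varepsilon)$ converges weakly-$*$ to some $u$. At each point, all cluster values of $u_\varepsilon$ belong to the interval $K(v,w)$. Since $\liminf u_\varepsilon\le u\le\limsup u_\varepsilon$ a.e., we have $u\in K(v,w)$ a.e. The bounds pass to the limit, which is therefore a strong solution. ∎

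*Proof of Main Theorem 2(ii).* Take $\kappa=0$. For the last assertion of the theorem, $\lceil\cdot\rfloor^\alpha\in H^1_{\rm loc}$ when $\alpha>1/2$, while (6) holds when $\alpha\le1/2$. ∎

For Main Theorem 3 we replace $v$ by $\lambda^2v(t/\lambda,x/\lambda)$. This turns the problem into (2) with
$$\ell=\lambda\ge1,\qquad K=K_1=k_1\operatorname{sgn}w+k_2\Sigma(v,w)+|w|w+v^3,\tag{12}$$
and leaves the pointwise bound on $d$ unchanged.

The function $\operatorname{sat}$ is nondecreasing and $1$-Lipschitz. Hence $\sigma\in\Sigma(v,w)$ satisfies, a.e. along a weak solution,
$$\sigma w\ge\partial_t|v|,\qquad\sigma v\ge|v|-|w||v|^{1/3},\qquad\sigma=\operatorname{sgn}w\ \text{ if }|w|>2|v|^{2/3}.\tag{13}$$
We set $W(v)=k_2|v|+v^4/4$ and $E(t)=\int_0^\ell(\mathcal E+W(v))\,dx$.

*Proof of Main Theorem 3(i).* Lemma 5 gives the strong solutions. For general data, take strong solutions $X^n$ with $X_0^n\to X_0$ in $\mathtt H$ and $d^n\to d$ in $L^1_{\rm loc}([0,\infty);L^2)$. By (13), their energies satisfy $E'\le\|d^n\|\,\|w^n\|$. So they are bounded in $\mathtt H$ on bounded time intervals, and a subsequence of $v^n$ converges locally uniformly.

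Every $\sigma\in\Sigma(v,w)$ satisfies $\sigma\in\operatorname{sgn}\big(w+\lceil v\rfloor^{2/3}-\sigma|v|^{2/3}\big)$. Monotonicity of the sign then gives, for $\tilde\sigma\in\Sigma(\tilde v,\tilde w)$,
$$(\sigma-\tilde\sigma)(w-\tilde w)\ge(\sigma-\tilde\sigma)^2|v|^{2/3}-6|v-\tilde v|^{2/3}.$$
Consequently,
$$\frac{d}{dt}\|X^n-X^j\|_{\mathtt H}^2\le C\big(\|v^n-v^j\|_\infty^{2/3}+\|v^n-v^j\|_\infty+\|d^n-d^j\|\big),$$
so the subsequence converges in $C([0,T];\mathtt H)$. The terms $|w^n|w^n$ and $(v^n)^3$ converge in $L^1$. After extracting an a.e. convergent subsequence, the bounded terms are handled as in Step 3 of Lemma 5. ∎

### 4.3 Fixed-time convergence

*Proof of Main Theorem 3(ii).* We work with (12) and show that $E$ vanishes after time $C(1+\log\ell)$. All constants depend only on $k_1,k_2,\bar d$. By (i) a weak solution can be continued, so we assume that it is global.

*Step 1: energy and flux.* Put $D=\int_0^\ell(|w|+|w|^3)\,dx$. By (13),
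$$hw\le-\partial_tW(v)-(k_1-\bar d)|w|-|w|^3 .$$
Since $W\ge0$ and $\ell\ge1$, Lemma 1(a) gives, for $s\le t$ and $\xi\in\mathbb R$,
$$E(t)+c\int_s^tD\le E(s),\qquad\int_s^{s+1}q^2(r,\xi-r)\,dr\le4E(s).\tag{14}$$
From $v^2\le|v|+v^4$ we also have
$$\|v\|^2\le CE,\qquad\|v\|_\infty^2\le2\|v\|\,\|v_x\|\le CE .\tag{15}$$

*Step 2: the time needed to halve the energy.* We use the multiplier $v$, as in the universal bounds of [5, 8]. This is legitimate by mollification, since $v$ is continuous and $h$ is integrable. With $I=\int_0^\ell vw$, (13) gives
$$I'\le\int_0^\ell\Big(w^2-v_x^2-(k_2-k_1-\bar d)|v|-v^4+k_2|w||v|^{1/3}+w^2|v|\Big)dx .$$
By Young's inequality,
$$I'\le-cE+CP,\qquad P=\int_0^\ell\big(|w|^{3/2}+|w|^{8/3}\big)dx .$$
Suppose that $E(s)\le e$ and $E(s+\tau)>e/2$. Integrating and using (14), we obtain
$$\tau e\le C\sup_{[s,s+\tau]}|I|+C\int_s^{s+\tau}P,\qquad\int_s^{s+\tau}D\le Ce .\tag{16}$$
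We use (16) in three ways.

(A) We always have $|I|\le CE$ and $P\le2D$. Hence $\tau\le C$.

(B) Hölder's inequality gives $|I|\le C\ell^{1/4}e^{3/4}$ and $\int_s^{s+\tau}P\le\ell\tau+C(\ell\tau)^{1/9}e^{8/9}$. Thus
$$\tau\le C(\ell/e)^{1/4}+C\tau\ell/e+C(\tau\ell/e)^{1/9}.$$
If $e\ge C_1\ell$ with $C_1$ large, Young's inequality yields $\tau\le C(\ell/e)^{1/8}$.

(C) If $M\le\mu$ on $[s,s+\tau]$, then $|I|\le\mu\|v\|_{L^1}\le C\mu e$ and $P\le(\mu^{1/2}+\mu^{5/3})D$. Hence $\tau\le C(\mu^{1/2}+\mu^{5/3})$.

The bounds (B) are summable over the levels $e=2^jC_1\ell$, $j\ge0$. So $E\le C_1\ell$ after a time $C$, whatever the initial state. By (15), we can fix $e_0\in(0,1]$ such that $E\le e_0$ implies $\|v\|_\infty^3\le k_1-\bar d$. Repeated use of (A) gives
$$E(t_*)\le e_0\qquad\text{for some }t_*\le C(1+\log\ell).\tag{17}$$

*Step 3: small energy forces a small gradient.* Let $T_*=\int_0^\infty(k_2+z^2/8)^{-1}dz$. We claim that there is $C_2$ such that
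$$E(t)\le e\le e_0,\quad\min\{T_*,M(t)/k_2\}\le\tau\le T_*\quad\Longrightarrow\quad M(t+\tau)\le C_2e^{1/3},\tag{18}$$
where $e>0$ and $M(t)$ may be infinite.

By (15), we can choose $\rho=Ce^{1/3}$ so that $4|v|^{2/3}\le\rho$ at all times after $t$. For a.e. $\xi$, the function $y(r)=|p(r,\xi-r)|$ is absolutely continuous, and $y'=h\operatorname{sgn}p$ a.e. where $y>0$.

Consider a time $r\ge t$ at which $y>2\rho$. If $|q|\le\rho$, then $w$ has the sign of $p$ and $|w|>\rho/2\ge2|v|^{2/3}$. By (13), both $\operatorname{sgn}w$ and $\sigma$ then equal $\operatorname{sgn}p$. Whatever the value of $q$, we therefore have
$$(k_1\operatorname{sgn}w+k_2\sigma)\operatorname{sgn}p\ge(k_1+k_2)\big(1-2q^2/\rho^2\big).$$
The inequality $\lceil y+z\rfloor^2\ge y^2/2-z^2$, valid for $y\ge0$, gives $|w|w\operatorname{sgn}p\ge y^2/8-q^2/4$. Finally, $|d|+|v|^3\le k_1$. Together these yield
$$y'\le-k_2-\frac{y^2}8+\nu\quad\text{a.e. on }\{y>2\rho\},\qquad\nu(r)=Ce^{-2/3}q^2(r,\xi-r).$$
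By (14), $\int_t^{t+T_*}\nu\le Ce^{1/3}$.

The function $z(r)=\big(y(r)-2\rho-\int_t^r\nu\big)_+$ satisfies $z'\le-k_2-z^2/8$ a.e. where it is positive. It therefore vanishes once $r-t\ge\min\{T_*,z(t)/k_2\}$. Since $z(t)\le M(t)$ for a.e. $\xi$, we get $y(t+\tau)\le2\rho+Ce^{1/3}$. This proves (18).

*Step 4: iteration.* Let $e_n=2^{-n}e_0$. We construct times $t_n$ such that
$$E\le e_n\quad\text{and}\quad M\le C_2e_n^{1/3}\qquad\text{on }[t_n,\infty).\tag{19}$$
By (17), and by (18) applied with $\tau=T_*$ at every $t\ge t_*$, we may take $t_0=t_*+T_*$.

Assume (19) for $n$. By (C), $E\le e_{n+1}$ after a further time $Ce_n^{1/6}$. At every time from then on, apply (18) with $e=e_{n+1}$ and $\tau=\min\{T_*,C_2e_n^{1/3}/k_2\}$. This gives (19) for $n+1$, with $t_{n+1}-t_n\le Ce_n^{1/6}$.

The increments are summable. Hence $E=0$ after time $C(1+\log\ell)$. Undoing the scaling divides this time by $\lambda=\ell$. ∎

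## 5 Examples

### 5.1 Two modes suffice

For $\varepsilon\ne0$, let
$$v_0(x)=\varepsilon\sin2\pi x,\qquad v_1(x)=2\pi\varepsilon\sin\pi x .$$
Condition (5) holds at $x_0=1/2$. For all $k_1\ge0$, $k_2>0$ and every Lipschitz disturbance, (1) has no strong solution from this state on any time interval.

### 5.2 Smooth states can develop a corner

Take $d=0$ in (1), and measure $x$ from an interior point. Let $m>0$, and choose a smooth state with $v_0=mx$ and $v_1=m+\frac12(k_2-k_1)x$ near $x=0$. Consider
$$v=m(x+t)-\frac t2\big(k_1(x+t)+k_2|x+t|\big)+\frac{k_2}4\big((x+t)_+^2-(x-t)_+^2\big).$$
It has these Cauchy data and satisfies $v_{tt}-v_{xx}=-k_1-k_2\operatorname{sgn}(x+t)$. Near the origin, for $t\ge0$, we have $v_t>0$ and $v$ has the sign of $x+t$. So it is a tame solution of (1) on a small triangle.

By Lemmas 2 and 3(c), every weak solution agrees with it near the origin. Its slope jumps by $-k_2t$ at $x=-t$. For small $t>0$, the displacement therefore belongs to none of $C^1$, $W^{2,1}$ and $H^{3/2}$. Replacing $L^2$ by another Lebesgue space does not restore strong solutions.

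### 5.3 Other finite-time controllers

The homogeneous controllers of [2] for the double integrator are $k_1\lceil w\rfloor^\gamma+k_2\lceil v\rfloor^{\gamma/(2-\gamma)}$, with $0<\gamma<1$. By Main Theorem 2, their pointwise versions have strong solutions from all states in $\mathcal D(A)$ exactly when $\gamma>2/3$.

The quasi-continuous controller of [14] is
$$K(v,w)=k\,\frac{w+\beta\lceil v\rfloor^{1/2}}{|w|+\beta|v|^{1/2}},\qquad K(0,0)=[-k,k],\qquad k,\beta>0 .$$
For $w>0$ it equals $k-2k\beta z/(w+\beta z)$, where $z=\sqrt{(-v)_+}$. Assumption 1 thus holds with $\omega(s)=c\sqrt s$ for $s\le\delta$, and (6) is satisfied. This controller also fails to have a strong solution from some state in $\mathtt Y$. Continuity away from the origin is therefore not enough for Main Theorem 3(i).

## 6 Conclusions and future work

The strong-solution theory of [12] cannot be extended to the pointwise twisting loop. For power laws it extends exactly to position exponents above $1/2$, and no separated law combines it with disturbance rejection. Both existence of strong solutions and robust fixed-time convergence are recovered by the coupled law (7).

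We have not addressed uniqueness for (7), or the convergence of weak solutions of the unmodified loop (1). Our proof of convergence uses one-dimensional characteristics, so the corresponding question for a membrane needs a different argument.
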